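# Self-Play in Transitive Games Has Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games in which $n$ agents share a policy and train it by self-play. Known convergence results assume *extended transitivity*, and their rates involve an unspecified skill function and modulus. We show that both can be eliminated. Suppose that self-play has no cycles, and that no policy leaves a deviating agent indifferent among all its options. Then the gains along any self-play sequence sum to at most a constant $C_n$ that depends only on the number of agents. An $\epsilon$-shared equilibrium is therefore reached within $C_n/\epsilon$ improvements, for arbitrary state, action and type spaces and any horizon. The best constant satisfies $\Omega(2^{n/4}/n^3)\le C_n\le \exp(O(n^4\log n))$. The indifference condition cannot be removed: without it, the bound fails for ten agents.

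## 1 Introduction

**Context.** In the dealer market simulator of Vadori et al. (2022), all liquidity providers use one policy, conditioned on their private type. Training amounts to self-play for a payoff $u(y,x)$, the expected reward of a randomly chosen agent who uses $y$ while the others use $x$. At each step one finds $y$ with $u(y,x)>u(x,x)$, and everybody adopts $y$.

To prove convergence, they assume that a bounded skill function $\Phi$ rises by at least $\varphi(\epsilon)$ whenever a deviation gains $\epsilon$. Self-play then stops within $\mathrm{diam}(\Phi)/\varphi(\epsilon)$ steps. The assumption places no limit on this number.

**Our goal.** We ask *how many levels of skill a transitive game can have*. One might expect richer games to have more. The game "name the larger integer" has infinitely many, and it has no cycle among pure strategies. However, reinforcement learning policies randomize, and the mixed strategies of this game do cycle: they include non-transitive dice. We show that this is a general phenomenon.

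**Our contributions.** We define the *depth* of a game as the largest total gain that self-play can accumulate (section 2). Our main result bounds the depth of acyclic games in terms of $n$ alone, under a mild nondegeneracy assumption (theorem 3.1). It follows that extended transitivity is equivalent to the absence of cycles, and that one can always take $\varphi(\epsilon)=\epsilon$ and $\mathrm{diam}(\Phi)\le C_n$ (corollary 3.2). Approximate shared equilibria then exist without any compactness assumption. Shared policy gradient, under any smooth parametrization, approaches stationarity at the usual rate for an exact potential of range $C_n$ (corollary 3.3). Finally, we show that $C_n$ grows at least exponentially (theorem 4.1) and that the nondegeneracy assumption is needed (theorem 4.2).

**Related work.** Extended transitivity was introduced by Vadori et al. (2020), following the zero-sum notion of Balduzzi et al. (2019). Czarnecki et al. (2020) study how skill levels and cycles coexist in real games. Rates for Markov potential games (Leonardos et al., 2022) rely on an exact potential, which our games need not have.

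On finite strategy sets, acyclicity yields an ordinal potential (Monderer and Shapley, 1996; Vadori and Savani, 2024; Milchtaich, 2026), but the resulting bounds grow with the number of strategies. On convex sets, our acyclicity is known as cyclic quasi-monotonicity. De Pascale and Pegon (2025, 2026) show that such fields have quasi-convex potentials. These potentials are ordinal and do not control the size of gains. The closest dimension-free statement we know concerns two-player zero-sum games: if preference and indifference over mixtures are both transitive, the payoff has rank at most two (Chew, 1983; Fishburn, 1983).

Our proof borrows three ideas from the theory of foliations. That the absence of cycles forces integrability goes back to Carathéodory (1909). Our use of an analytic return map follows Haefliger (1958). Chazal and Lion (2003), extending the talweg method of D'Acunto and Kurdyka (see their 2021 account), bound integrals along transversals of definable foliations with closed leaves. Our lemma A.2 is an effective special case of their theorem, whose constant depends on the dimension. The new step is to remove that dependence. We do so using plane sections, a classical tool for foliations (Mattei and Moussu, 1980).

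## 2 Shared-policy game model

### 2.1 Payoffs of $n$-agent games

We use only the following structure.

**Definition 2.1. ($n$-agent game)** Let $n\ge2$. An $n$-agent game consists of a convex subset $\mathcal X$ of a real vector space and a payoff $u:\mathcal X\times\mathcal X\to[0,1]$. The payoff is affine in its first argument. In its second argument, it is a polynomial of degree at most $n-1$ on every finite-dimensional convex subset of $\mathcal X$.

**Partially observable Markov games.** Consider $n$ agents with standard Borel state, action and type spaces, and bounded cumulative rewards. A policy may depend on the agent's type and on its private history of states and actions. Let $\mathcal X$ be the set of finitely supported mixtures of policies, from which each agent draws independently at time zero.

Expected rewards are affine in each agent's mixture. Hence the payoff $\widehat V$ of Vadori et al. (2022), rescaled to $[0,1]$, satisfies definition 2.1. Each mixture is equivalent to a single history-dependent policy (Kuhn, 1953; Aumann, 1964), so passing to mixtures changes none of the notions below. This uses memory: memoryless policies are in general not closed under mixing.

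Conversely, polarizing $u(y,\cdot)$ into a symmetric multi-affine function of $n-1$ opponents realizes any game of definition 2.1 as a symmetric one-shot game.

### 2.2 Self-play, transitivity and depth

Write $G(y,x):=u(y,x)-u(x,x)$ for the gain of a deviation, and $x\prec y$ if $G(y,x)>0$. A policy $x$ is an *$\epsilon$-shared equilibrium* if $G(y,x)\le\epsilon$ for all $y$.

**Definition 2.2. (Depth)** A self-play sequence is a sequence $x_0\prec x_1\prec\dots\prec x_N$. The game is *acyclic* if no such sequence has $N\ge1$ and $x_N=x_0$. Its *depth* is the supremum of $\sum_{t<N}G(x_{t+1},x_t)$ over all self-play sequences.

**Definition 2.3. (Extended transitivity; Vadori et al., 2020)** The game is extended transitive if there is a bounded $\Phi:\mathcal X\to\mathbb R$ such that, for each $\epsilon>0$, some $\delta_\epsilon>0$ satisfies
$$G(y,x)>\epsilon\ \Longrightarrow\ \Phi(y)-\Phi(x)>\delta_\epsilon .$$

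**Assumption 2.4. (No equalizer)** There is no $x\in\mathcal X$ for which $u(\cdot,x)$ is constant.

This assumption holds as soon as one policy is strictly dominated by another.

## 3 Depth and convergence properties

### 3.1 A bound depending only on the number of agents

Let $C_n$ be the supremum of the depths of all acyclic $n$-agent games satisfying assumption 2.4.

**Theorem 3.1. (Bounded depth)** *There is an absolute constant $c$ such that $C_n\le\exp(c\,n^4\log n)$ for all $n\ge 2$.*

The proof is in the appendix, and its idea is as follows. The marginal gains define a polynomial 1-form $\omega$, which is integrable when there are no cycles. We describe a policy $x$ by the restrictions of $\omega$ to two triangles with vertex $x$. This takes $O(n^2)$ numbers, and integrability lets us express $\omega$ through them with bounded coefficients. The compression could create cycles, since it may identify distant policies, but analyticity rules this out. We are left with a problem in dimension $O(n^2)$.

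**Corollary 3.2.** *Under assumption 2.4, the following are equivalent:*

1. *The game is acyclic.*
2. *The game is extended transitive.*
3. *There is $\Phi:\mathcal X\to[0,C_n]$ with $\Phi(y)-\Phi(x)\ge G(y,x)$ whenever $x\prec y$.*

*In that case, repeatedly adopting any deviation of gain greater than $\epsilon$ reaches an $\epsilon$-shared equilibrium in fewer than $C_n/\epsilon$ steps.*

*Proof.* Clearly $3\Rightarrow2\Rightarrow1$. Assuming 1, let $\Phi(x)$ be the supremum of the total gains of self-play sequences ending at $x$. Theorem 3.1 gives $0\le \Phi\le C_n$, and appending $y$ to such sequences gives 3. The last claim follows by summing. ∎

In particular, under assumption 2.4, a single self-play sequence with total gain above $C_n$ proves that the game contains a cycle.

### 3.2 Shared policy gradient

The next result allows any smooth parametrization, including neural networks. Acyclicity is still required on all of $\mathcal X$.

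**Corollary 3.3.** *Let the game be acyclic and satisfy assumption 2.4. Let $\pi_\theta\in\mathcal X$, with $\theta$ in a closed convex subset of a Euclidean space. Assume that $\theta\mapsto u(\pi_\theta,x)$ has a $\beta$-Lipschitz gradient for every $x$. Consider*
$$\theta_{t+1}=\mathrm{Proj}\left[\theta_t+\beta^{-1}\nabla_\theta u(\pi_\theta,\pi_{\theta_t})\big|_{\theta=\theta_t}\right],\qquad g_t:=\beta(\theta_{t+1}-\theta_t).$$
*Then $\sum_{t\ge0}\|g_t\|^2\le2\beta C_n$.*

*Proof.* The standard ascent inequality gives $G(\pi_{\theta_{t+1}},\pi_{\theta_t})\ge\|g_t\|^2/(2\beta)$. The iterates therefore form a self-play sequence until some $g_t$ vanishes, after which they are constant. Apply theorem 3.1. ∎

Similarly, corollary 3.2 can be inserted in theorem 3.9 of Vadori et al. (2022), under that theorem's other hypotheses. With learning rate $1/\beta$, its iteration count becomes $O(C_n\beta\,\mathcal D_\epsilon^2\,|\mathcal S||\mathcal S^\lambda|/\epsilon^2)$. Here $\mathcal D_\epsilon$ is their mismatch coefficient, and $\mathcal S,\mathcal S^\lambda$ are the state and type spaces.

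### 3.3 Finite games

When $\mathcal X$ is a polytope, theorem 3.1 only needs the absence of equalizers in the relative interior, that is, of fully mixed shared equilibria. Indeed, one can apply it to the interior and use continuity. If the constant may depend on the game, no nondegeneracy is needed.

**Proposition 3.4.** *An acyclic $n$-agent game on a polytope has finite depth. It is therefore extended transitive with $\delta_\epsilon=\epsilon$.*

## 4 Extremal examples

**Number of agents.** The dependence on $n$ in theorem 3.1 cannot be made polynomial. In the example below, self-play visits exponentially many corners of the strategy set and collects a substantial gain at each.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that $C_n\ge c\,2^{n/4}/n^3$.*

**Role of equalizers.** Equalizers are the zeros of $\omega$, and analytic continuation can fail across them. This allows self-play to climb an infinite spiral.

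**Theorem 4.2.** *There is an acyclic 10-agent game with an infinite self-play sequence whose gains are bounded away from zero. It is not extended transitive. Its restrictions to polytopes are extended transitive, and their depths are unbounded.*

## 5 Conclusion

In the absence of equalizers, an acyclic game among $n$ agents has bounded depth, whatever the size of its policy space. This removes the unknown skill function from convergence rates. It also shows how demanding transitivity over all policies is: a sufficiently deep game cannot satisfy it. We make no claim that a particular market model is acyclic. Our constants are large, and the growth of $\log C_n$, which lies between orders $n$ and $n^4\log n$, remains open.

## A Appendix

We use standard facts on the dimension and cell decomposition of semi-algebraic sets (Basu et al., 2006), and the following two bounds.

- **Milnor's bound** (Milnor, 1964). A subset of $\mathbb R^D$ defined by polynomial equations of degree at most $k$ has at most $(2k)^D$ connected components.
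- **Perron's bound** (see Beecken et al., 2013). If $r+1$ polynomials of degree at most $n$, in any number of variables, have transcendence degree $r$, they satisfy a nontrivial polynomial relation of degree at most $n^r$.

When $\mathcal X\subset\mathbb R^d$ has nonempty interior, let $\omega_x$ be the linear part of $u(\cdot,x)$. This is a 1-form on $\mathbb R^d$ with polynomial coefficients of degree at most $n-1$, and $G(y,x)=\omega_x(y-x)$. Paths are piecewise $C^1$. A path is *positive* for a 1-form if the form is positive on all its one-sided velocities.

**Lemma A.1.** *(i) Every sufficiently fine subdivision of a positive path $\gamma$ in $\mathcal X$ that includes its break points is a self-play sequence. Its total gain tends to $\int_\gamma\omega$.*

*If the game is acyclic, then also:*

*(ii) $\omega\wedge d\omega=0$.*

*(iii) If $x\prec y$, then $\omega_z(y-x)\ge0$ for all $z\in[x,y]$, and $G(y,x)\le n^2\int_{[x,y]}\omega$.*

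*(iv) If $x\prec z$, $z$ is interior and $\omega_z\ne0$, then $\omega_z(z-x)>0$.*

*Proof.* (i) On each smooth piece, $G(\gamma(t+h),\gamma(t))=h\,\omega(\gamma'(t))+o(h)$ uniformly in $t$.

(ii) Otherwise $\omega$ is a contact form on some 3-dimensional affine subspace near an interior point. By Darboux's theorem it equals $dz-y\,dx$ in local coordinates. For small $\varrho$, take $x=\varrho\cos t$, $y=\varrho\sin t$ and $z'=yx'+\varrho^2/2$. This path is closed and positive, so (i) gives a cycle.

(iii) A negative value at $z$ would give $x\prec z\prec x$. Hence $p(s):=\omega_{x+s(y-x)}(y-x)$ is nonnegative on $[0,1]$. Expand it in shifted Legendre polynomials, which are bounded by 1. This gives $p(0)\le\sum_{j<n}(2j+1)\int_0^1p=n^2\int_0^1p$.

(iv) By (iii) we need only exclude $\omega_z(z-x)=0$. Take $z'\in(x,z)$ so close to $x$ that $z'\prec z$. Then $z'$ is interior and $G(z',z)=0$. Since $\omega_z\neq0$, a small perturbation $z''$ of $z'$ satisfies $z\prec z''\prec z$. ∎

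The next lemma is the effective form of the Chazal–Lion bound. Leaves are the maximal connected integral manifolds of the kernel of the form.

**Lemma A.2.** *Let $1\le r\le D$. Let $P_{r+1},\dots,P_D,\Delta$ be polynomials and $\Omega$ a polynomial 1-form on $\mathbb R^D$, all of degree at most $\delta$, where $\delta\ge1$. Let $M$ be a connected component of $\{P_{r+1}=\dots=P_D=0,\ \Delta\ne0\}$. Assume that on $M$:*

- *the $dP_j$ are independent;*
- *the coordinates are bounded by $b$, and the coefficients of $\Omega$ by $b'$;*
- *the restriction of $\Omega$ is integrable and nowhere zero.*

*Let $J\subset\mathbb R$ be open and $\Gamma:J\to M$ be smooth with $\Omega(\Gamma')>0$. Assume:*

**(H)** *Each leaf is visited at most once by $\Gamma$, and at most once by any positive path in $M$.*

*Then $\int_J\Omega(\Gamma')\,dt\le30\,D\,b\,b'\,(8D\delta)^D$.*

*Proof.* Let $L_t$ be the leaf through $\Gamma(t)$, and let $U$ be the open set $\bigcup_tL_t$. By (H), setting $\tau=t$ on $L_t$ defines a function on $U$. Locally $\tau$ is given by holonomy along a path in a leaf, so it is a smooth submersion. Thus $\Omega=H\,d\tau$ on $U$, with $H$ smooth and nonvanishing. Since $H(\Gamma(t))=\Omega(\Gamma'(t))$, we have $H>0$. By (H) again, a leaf meets a flow box in at most one plaque, so leaves are closed in $M$.

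Fix a compact $J_0\subset J$, and $\eta>0$ with $\Delta^2\ge2\eta$ on $\Gamma(J_0)$. The set $M_\eta:=M\cap\{\Delta^2\ge\eta\}$ is compact. For $\|\xi\|_1<1/b$, put
$$\rho:=1-\eta/\Delta^2,\qquad w:=\rho\,e^{\xi\cdot y}.$$
For $t\in J_0$, the function $wH$ attains its maximum on $L_t\cap M_\eta$, and this maximum is at least $\Omega(\Gamma'(t))/(2e)$. At a maximizer $\rho>0$, so $d(w\Omega)=d(wH)\wedge d\tau=0$ there. Viewing $\xi$ as a constant 1-form, the maximizer lies in
$$Z_\xi:=\{y\in M:\ \rho(y)>0,\ \ d(\rho\Omega)+\rho\,\xi\wedge\Omega=0\text{ on }T_yM\}.$$

For fixed $y$, the linear map $\xi\mapsto(\xi\wedge\Omega)|_{T_yM}$ has rank $r-1$. Hence the semi-algebraic set $\{(y,\xi):y\in Z_\xi\}$ has dimension at most $D+1$. We can therefore choose $\xi$ so that $Z:=Z_\xi$ has dimension at most one. It is then a finite union of points and smooth arcs. The area formula on these arcs, applied to $\tau$ and then to the coordinates, gives
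$$\frac1{2e}\int_{J_0}\Omega(\Gamma')\,dt\le\int_Zw\,|\Omega|\le e\,b'\sum_{j=1}^D\int_{-b}^b\#\big(Z\cap\{y_j=a\}\big)\,da .$$

The set $Z$ is open in the algebraic set defined by $P_{r+1}=\dots=P_D=0$ and
$$\Delta^3\big(d(\rho\Omega)+\rho\,\xi\wedge\Omega\big)\wedge dP_{r+1}\wedge\dots\wedge dP_D=0 .$$
These equations have degree at most $4D\delta$. For almost every $a$, the slice $Z\cap\{y_j=a\}$ is finite, so its points are isolated in the corresponding algebraic slice. By Milnor's bound there are at most $(8D\delta)^D$ of them. Since $4e^2<30$ and $J_0$ is arbitrary, the lemma follows. ∎

We now describe the compression. Let $\omega$ be an integrable polynomial 1-form of degree at most $n-1$ on $\mathbb R^d$. Fix $p,v$ with $a:=\omega_p(v)\ne0$, and put
$$\Psi:=p+sv+\lambda(x-p),\qquad A:=\omega_\Psi(v),\qquad B:=\omega_\Psi(x-p).$$
Let $f(x)\in\mathbb R^{n(n+1)}$ list the coefficients of $A$ and $B$ as polynomials in $(s,\lambda)$. The map $f$ is polynomial of degree at most $n$. For any $y\in\mathbb R^{n(n+1)}$, let $A^y,B^y$ be the polynomials with coefficient list $y$, except that the constant term of $A^y$ is set to $a$. Put $R(y,\lambda):=B^y(0,\lambda)$.

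**Lemma A.3.** *(i) There is a family $\Theta^\lambda=\sum_{j=1}^n\lambda^j\Theta_j$ of polynomial 1-forms in $y$, of degree at most $n^2$, such that*
$$(f^*\Theta^\lambda)_x=\lambda\,\omega_{p+\lambda(x-p)}.$$
*If $|a|=1$, the absolute values of their coefficients sum to at most $\exp(O(n^2\log n))$.*

*(ii) There is an analytic function $\Lambda(y,\lambda)$, defined near $\{\lambda=0\}$, with $\partial_\lambda\Lambda(y,0)=R(y,0)/a$ and the following property. Every Taylor coefficient in $\lambda$ of*
$$E^\lambda:=R\,d_y\Lambda-(\partial_\lambda\Lambda)\,\Theta^\lambda$$
*has zero pullback by $f$.*

*Proof.* (i) We have $\Psi^*\omega=A\,ds+B\,d\lambda+C$, where $C=\lambda\,\omega_\Psi$ is regarded as a 1-form in $x$. The $ds\wedge d\lambda\wedge dx$ component of the integrability condition is
$$A\,\partial_\lambda C-B\,\partial_sC+(\partial_sB-\partial_\lambda A)\,C=A\,d_xB-B\,d_xA. \tag{1}$$
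Write $C=\sum C_{ij}s^i\lambda^j$, over $j\ge1$ and $i+j\le n$. Order these at most $n^2$ pairs first by $j$, then by $i$.

The coefficient of $s^i\lambda^{j-1}$ on the left of (1) is $ajC_{ij}$, plus earlier $C_{i'j'}$ multiplied by linear functions of $f$. On the right it is a sum of terms $\pm f_k\,df_l$. By induction, $C_{ij}=f^*\Theta_{ij}$ for polynomial forms $\Theta_{ij}$. Each step raises the degree by at most one. When $|a|=1$, it multiplies the bound on the coefficient sum by $n^{O(1)}$. Take $\Theta_j:=\Theta_{0j}$.

(ii) Consider the equation $ds/d\lambda=-B^y/A^y$ near $(0,0)$. Let $\Lambda(y,\lambda)$ be the value at time $0$ of the solution that vanishes at time $\lambda$. This function is analytic and has the stated derivative.

By Frobenius' theorem, $\omega=h\,d\psi$ near $p$ with $h\ne0$, and we may normalize $\psi(p+sv)=s$. For $y=f(x)$, the function $\psi\circ\Psi$ is constant along solutions. Hence, for small $\lambda$,
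$$\Lambda(f(x),\lambda)=\psi(p+\lambda(x-p))=:\tilde\psi(x,\lambda).$$
Evaluating $h$ at $p+\lambda(x-p)$, we have $R(f(x),\lambda)=h\,\partial_\lambda\tilde\psi$ and $f^*\Theta^\lambda=h\,d_x\tilde\psi$. So $f^*E^\lambda=0$ for small $\lambda$, locally uniformly in $x$. ∎

**Proof of theorem 3.1.** Fix a self-play sequence $x_0\prec\dots\prec x_N$.

*Step 1: reduction to a convex body.* Let $\Sigma$ be the convex hull of the sequence. By assumption 2.4 and compactness, there are $y_1,\dots,y_m\in\mathcal X$ such that the functions $G(y_j,\cdot)$ have no common zero on $\Sigma$. Let $\Sigma'$ be the convex hull of $\Sigma$ and the $y_j$, and identify its affine hull with $\mathbb R^d$.

For small $\eta>0$, the form $\omega$ has no zero on the convex body $K:=(1-\eta)\Sigma+\eta\Sigma'$, which contains $\Sigma$. By continuity we may assume that the $x_t$ are interior to $K$. Dividing $\omega$ by $\max_{K\times K}|G|\le1$ only increases gains, so we may assume this maximum is 1.

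Identify $\omega_x$ with a vector. By Brouwer's theorem, $x\mapsto\mathrm{Proj}_K(x-\omega_x)$ has a fixed point $o$, which satisfies $\omega_o(x-o)\ge0$ on $K$. Since $\omega_o\ne0$, the inequality is strict for interior $x$. Lemma A.1(iv) now gives
$$\omega_{o+\lambda(x-o)}(x-o)>0\qquad(x\in\operatorname{int}K,\ 0\le\lambda\le1). \tag{2}$$

*Step 2: compression.* By lemma A.1(ii), we may apply lemma A.3. We do so twice:

- with $(p,\,p'-p)$, where $p,p'\in K$ satisfy $|G(p',p)|=1$;
- with $(o,\,x_0-o)$.

From now on, $f:\mathbb R^d\to\mathbb R^D$, with $D=2n(n+1)$, denotes the concatenation of the two maps. Let $\Omega$ be the form $\Theta^1$ of the first application. Let $\Theta^\lambda,R,\Lambda,E^\lambda$ refer to the second. We regard all of them as objects on $\mathbb R^D$, so that $f^*\Omega=f^*\Theta^1=\omega$.

For $x\in K$ and $(s,\lambda)\in[0,\frac12]^2$, we have $\Psi\in K$ and therefore $|A|,|B|\le2$. The usual Chebyshev bound on coefficients gives $|f_j|<b$ on $K$, with $b=\exp(O(n))$. The coefficients of $\Omega$ are then bounded on $[-b,b]^D$ by $b'=\exp(O(n^3))$. By (2), $f$ maps $\operatorname{int}K$ into
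$$Y:=\{y:\ R(y,\lambda)>0\text{ for all }\lambda\in[0,1]\}.$$

Call an analytic function or form on $\mathbb R^D$ *null* if its pullback by $f$ is zero. Call a path *admissible* if every null 1-form vanishes on its velocity. Images of paths under $f$ are admissible.

*Step 3: the compression creates no cycles.* We claim that
$$\text{if } y:[0,1]\to Y\text{ is an admissible loop with }\Omega(y')\ge0,\text{ then }\Omega(y')\equiv0. \tag{3}$$
Consider the scalar equation
$$\lambda'(t)=-\frac{\Theta^{\lambda}_{y(t)}(y'(t))}{R(y(t),\lambda)}.$$
The right side is analytic in $\lambda$ on a fixed complex neighborhood of $[0,1]$, and it vanishes at $\lambda=0$. At $\lambda=1$ it equals $-\Omega(y')/R\le0$, because $\Omega-\Theta^1$ is null. Hence $[0,1]$ is forward invariant, and the time-one map $T$ is analytic on $[0,1]$.

The Taylor coefficients of $E^\lambda$ are null. So along solutions starting near $0$,
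$$\frac d{dt}\Lambda(y(t),\lambda(t))=\frac{E^\lambda(y')}R=0.$$
Now $y(1)=y(0)$, and $\Lambda(y(0),\cdot)$ is injective near $0$. Thus $T$ is the identity near $0$, and by analyticity $T(1)=1$.

Let $L$ be a Lipschitz constant of the right side in $\lambda$. Solutions in $[0,1]$ satisfy $(1-\lambda)'\ge-L(1-\lambda)$, so a solution that drops below 1 never returns to 1. The solution starting at 1 is therefore constant, which proves (3).

*Step 4: covering the image by manifolds.* Let $r\ge1$ be the generic rank of $df$. Order the coordinates so that $f_1,\dots,f_r$ are algebraically independent. For $j>r$, let $P_j(y_1,\dots,y_r,y_j)$ be a nonzero null polynomial of least degree. By Perron's bound its degree is at most $n^r$. It involves $y_j$, so by minimality $\partial_jP_j$ is not null.

Write $R=\sum_jR_j(y)\lambda^j$, and let $k$ be the largest index with $R_k$ not null. Form the Sylvester matrix of $\sum_{j\le k}R_j\lambda^j$ and its $\lambda$-derivative. Let $\mu$ be a non-null minor of largest size, with $\mu=1$ if $k=0$. Define
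$$\Delta:=\prod_{j>r}\partial_jP_j\cdot\prod_{j\le D}(b^2-y_j^2)\cdot\|\Omega\wedge dP_{r+1}\wedge\dots\wedge dP_D\|^2\cdot R_k\,\mu\,R(\cdot,0)\,R(\cdot,1).$$
No factor is null. For the squared norm, note that at a generic point $f(x)$ the $dP_j$ are independent and vanish on the image of $df_x$, while $\Omega$ does not. Hence $\Delta\circ f\not\equiv0$. All these polynomials have degree at most some $\delta=\exp(O(n^2\log n))$.

The set $\{P_{r+1}=\dots=P_D=0,\ \Delta\ne0\}$ is an analytic manifold of dimension $r$, on which $\Omega$ has no zero. Applying Milnor's bound with an extra equation $z\Delta=1$ shows that it has at most $(2\delta+2)^{D+1}$ components.

Perturb the $x_t$, arbitrarily little, into the dense open set where $\Delta\circ f\ne0$ and $df$ has rank $r$. Let $\gamma$ be the polygonal path through them, and let $\Gamma:=f\circ\gamma$. By lemma A.1(iii), $\Omega(\Gamma')\ge0$. After removing finitely many parameters, including the vertices, we obtain an open set $J$ on which $\Delta\circ\Gamma\ne0$, $df$ has rank $r$, and $\Omega(\Gamma')>0$.

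Let $M$ be a component that meets $\Gamma(J)$. Near a corresponding point of $\gamma$, the map $f$ is a submersion onto an open subset of $M$. By analytic continuation, every null function or form restricts to zero on $M$. In particular, $\Omega|_M$ is integrable and all paths in $M$ are admissible. By connectedness, $M\subset(-b,b)^D$.

We also have $M\subset Y$. Indeed, on $M$ the polynomial $R(y,\cdot)$ has degree exactly $k$, and its Sylvester matrix has constant rank. Its number of distinct complex roots is thus constant. These roots move continuously without colliding, so none changes between real and non-real. None passes through $0$ or $1$. There is no root in $[0,1]$ at points of $\Gamma(J)$, hence none anywhere on $M$.

*Step 5: conclusion.* We check (H) for the restriction of $\Gamma$ to $J\cap\Gamma^{-1}(M)$. Suppose $\Gamma(s)$ and $\Gamma(t)$ lie on one leaf of $M$, with $s<t$. Follow $\Gamma$ from $s$ to $t$, possibly leaving $M$, and return inside that leaf. This is an admissible loop in $Y$ that contradicts (3). The same argument applies to positive paths in $M$.

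Using lemma A.1(iii), and summing lemma A.2 over components, we obtain
$$\sum_{t<N}G(x_{t+1},x_t)\le n^2\int_J\Omega(\Gamma')\,dt\le n^2(2\delta+2)^{D+1}\cdot30\,D\,b\,b'\,(8D\delta)^D=\exp(O(n^4\log n)).\qquad∎$$

**Proof of proposition 3.4.** Work in the affine hull of $\mathcal X$, and assume $\omega\not\equiv0$. Let $\Delta$ be the product of $\|\omega\|^2$ and the affine functions defining the facets. Let $M$ be one of the finitely many components of $\{\Delta\ne0\}$ inside $\mathcal X$.

For $z\in M$, let $S_z$ be the open set of points of $M$ reachable from $z$ by a nontrivial self-play sequence in $\mathcal X$. If $S_z$ contains a point of a flow box, then it contains a point on a lower plaque. By lemma A.1(i), it then contains the whole plaque of the first point. So $S_z$ is a union of leaves. By acyclicity it misses the leaf of $z$.

Perturb a given self-play sequence into $\{\Delta\ne0\}$, and let $\gamma$ be its polygonal path. For all but finitely many $s$, we have $\Delta(\gamma(s))\ne0$ and $\omega(\gamma'(s))>0$, and every later point of $\gamma$ is reachable from $\gamma(s)$. Later points of a positive path are also reachable from earlier ones. Hence (H) holds.

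Lemma A.2 with $r=D$, together with lemma A.1(iii), bounds the total gain independently of the sequence. Define $\Phi$ as in corollary 3.2. ∎

**Proof of theorem 4.1.** The game $u(y,x)=y$ on $[0,1]$ gives $C_n\ge1$, so assume $n\ge4$. Let $m=\lfloor n/2\rfloor$, $N=\lfloor2^{m/2}\rfloor$, and $c_t=t/N$ for $1\le t\le N$. On
$$\mathcal X=\{\zeta=(x,z):\ x\in\mathbb R_+^N,\ \|x\|\le1,\ |z|\le2\}$$
define
$$g=z-4m^2(1-\|x\|^2),\qquad S=\sum_tx_t^m,\qquad T=\sum_tc_tx_t^m,$$
$$h=1+NS,\qquad P=g+NT,\qquad\Phi=P/h,\qquad\omega=h^2d\Phi .$$

*Normalization.* Expanding,
$$\omega=h\,dg+N\,dT-Ng\,dS+N^2(S\,dT-T\,dS),$$
which has degree at most $2m-1\le n-1$. Since $x_sx_t\le\frac12$ for $s\ne t$,
$$N^2x_t^{m-2}\sum_{s\ne t}x_s^m\le N^22^{2-m}\le4. \tag{4}$$
So the $dx_t$ coefficient of the last term of $\omega$ is at most $4mx_t$ in absolute value. It follows that $\|\omega\|=O(Nm^3)$ on $\mathcal X$. For some $L=O(Nm^3)$, the payoff $u(\zeta',\zeta)=\frac12+\omega_\zeta(\zeta')/L$ thus defines an $n$-agent game. It has no equalizer, because $\omega(\partial_z)=h>0$.

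*Acyclicity.* We have
$$h(\Phi-c_t)\le2+N\sum_{s\ne t}x_s^m,\qquad Nx_t^{m-2}=N^{2/m}(Nx_t^m)^{1-2/m}\le2h.$$
With (4), these give $Nx_t^{m-2}(\Phi-c_t)\le8$.

Restrict $\Phi$ to a segment with direction $(\dot x,\dot z)\ne0$. At a critical point we must have $\dot x\ne0$, and
$$h\Phi''=P''-\Phi h''=8m^2\|\dot x\|^2-m(m-1)\sum_tNx_t^{m-2}(\Phi-c_t)\,\dot x_t^2\ge8m\|\dot x\|^2>0.$$
So if $\Phi'$ is initially positive on a segment, it stays positive. Thus $\zeta\prec\zeta'$ implies $\Phi(\zeta)<\Phi(\zeta')$.

*Depth.* When $\|x\|=1$, the equation $\Phi=c$ reads $z=c+N\sum_t(c-c_t)x_t^m$. For $t=1,\dots,N-1$ in turn, increase $c$ at unit speed from $c_t$ to $c_{t+1}$. During the first half of this interval, keep $x$ at the basis vector $e_t$. During the second half, move $x$ along the quarter circle to $e_{t+1}$. The corresponding $z$ satisfies $|z|\le2$.

Along this path $\omega=h^2dc>0$, and each first half contributes $(1+N)^2/(2N)\ge N/2$ to its integral. By lemma A.1(i), the depth is at least $N(N-1)/(2L)=\Omega(2^{n/4}/n^3)$. ∎

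**Proof of theorem 4.2.** Let $\mathcal X$ consist of the pairs $\zeta=(x,z)$, where $x$ is a finitely supported probability vector on $\mathbb Z$ and $z\in[0,1]$. With $i=\sqrt{-1}$, put
$$\sigma_j=x_j+x_{j+1},\qquad q=q_1+iq_2=\sum_jx_j\,i^j,\qquad g=\sum_j\sigma_j^2+\frac{|q|^2}{10}-\frac{13}{10}-z,$$
$$w=g-10^4q_2^4+i\,q_1q_2^3,\qquad\omega=|w|^2dg+c\,g\operatorname{Im}(\bar w\,dw),$$
where $c>0$ is a small constant. The form $\omega$ has degree at most 9. The functions $g,q$ and their derivatives along segments of $\mathcal X$ are uniformly bounded. Hence, for a fixed $\zeta_0\in\mathcal X$ and large $L$, the payoff $u(\zeta',\zeta)=\frac12+\omega_\zeta(\zeta'-\zeta_0)/L$ defines a 10-agent game. Below, $C$ denotes absolute constants.

*Size of $w$.* For every $j$,
$$\operatorname{Re}\left(q\,\overline{(i^j+i^{j+1})}\right)\ge2\sigma_j-1. \tag{5}$$
Since $\sum_j\sigma_j=2$, we have $2\max_j\sigma_j-1\ge\sum_j\sigma_j^2-1\ge g+\frac15$. So $(g,q)$ lies in the compact set
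$$\{-3\le g\le1,\quad |q|\le1,\quad g+\tfrac15\le\sqrt2\,|q|\}.$$
On this set, $g\ge0$ and $q_1=0$ imply $10^4q_2^4\ge4$, and hence $w<0$. The zeros of $w$ therefore satisfy $g=q_2=0$ and $q_1\ne0$. Near each zero, $|w|$ is at least a constant times $|g|+|q_2|^3$. By compactness there is $\kappa>0$ with
$$|w|\ge\kappa\,(|g|+|q_2|^3)\quad\text{on }\mathcal X. \tag{6}$$

*A branch $\vartheta$ of $\arg w$.* Where $g<0$ we have $\operatorname{Re}w<0$, and we take $\vartheta\in(\pi/2,3\pi/2)$.

Where $g>0$, some $\sigma_j$ exceeds $\frac12$. By (5), $\arg q$ has a determination $\alpha$ at distance less than $\pi/2$ from $(2j+1)\pi/4$. Two such indices are adjacent, so they give the same $\alpha$. If $\alpha\in[k\pi/2,(k+1)\pi/2]$, then $(-1)^k\operatorname{Im}w\ge0$. If $\alpha=k\pi/2$, then $(-1)^kw>0$. Choosing $\vartheta\in[k\pi,(k+1)\pi]$ on the $k$-th interval therefore defines a continuous branch.

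Put $\Phi=g\,e^{c\vartheta}$, with $\Phi=0$ where $g=0$. On any segment $\vartheta$ is bounded, so $\Phi$ is continuous there. Where $g\ne0$, we have $\omega=|w|^2e^{-c\vartheta}d\Phi$.

*Acyclicity.* Consider a critical point of $\Phi$ along a nontrivial segment, at which $g\ne0$. There $g'=-cg\vartheta'$, so (6) gives $|g'|\le(c/\kappa)|w'|$. Also $|w'|\le|g'|+Cq_2^2|q'|$. For $c\le\kappa/2$, it follows that
$$|g'|\le|w'|\le Cq_2^2|q'|.$$
In particular $\dot x\ne0$, since otherwise $q'=g'=0$ and the segment would be trivial. Therefore $g''>0$, and moreover $g''\ge|q'|^2/5$. Using (6), we get $|w'|^2/|w|+|w''|\le Cg''$. Since $\vartheta''=\operatorname{Im}\big(w''/w-(w'/w)^2\big)$, for small $c$ we obtain
$$e^{-c\vartheta}\Phi''=g''+cg'\vartheta'+cg\vartheta''\ge(1-Cc)\,g''>0. \tag{7}$$

Now let $\zeta\prec\zeta'$. If $g(\zeta)=0$, then $g$ initially increases along the segment, so by convexity $\Phi(\zeta')>0=\Phi(\zeta)$.

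Otherwise $\Phi$ initially increases. If $\Phi(\zeta')\le\Phi(\zeta)$, then $\Phi$ has an interior maximum exceeding both endpoint values. By (7), $g=0$ at that maximum. Then $g<0$ at both endpoints, which contradicts the convexity of $g$. So $\Phi(\zeta')>\Phi(\zeta)$ in all cases, and the game is acyclic.

*An infinite sequence.* Let $x(t)$ interpolate linearly between the point masses $x(j)=e_j$. Along this path $g+z\in[\frac14,\frac45]$, so any value $g\in[\frac16,\frac14]$ can be obtained by choosing $z$. For these values $|\vartheta-\pi t|\le\pi$, and $\partial_g\Phi>0$ by (6).

If $e^{c\pi}<6/5$, the equation $\Phi=e^{c\pi t}/5$ therefore has a unique solution $g(t)\in(\frac16,\frac14)$. This solution is piecewise smooth and 4-periodic, and it defines a positive path $\gamma$.

The index shift $j\mapsto j+4$ preserves $\omega$ and sends $\gamma(t)$ to $\gamma(t+4)$. Subdivide $\gamma|_{[0,4]}$ using lemma A.1(i), and concatenate its shifts. The result is an infinite self-play sequence whose gains are periodic, hence bounded away from zero. No bounded skill function can satisfy definition 2.3 along it.

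Finally, every finite part of this sequence lies in a polytope, and proposition 3.4 applies to the restriction of the game to any polytope. ∎
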